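\documentclass[11pt, oneside]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Capacity allocation through non-linear layers\\ with fixed, incoherent weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capacity analysis asks how a model spreads its parameters over its input space. For non-linear networks, an answer was available for an idealized ``pseudo-random'' activation, and for the last layer only. We first show that for white Gaussian inputs of dimension at least 3, non-linear models admit exactly one non-negative, additive allocation that conserves the number of parameters and ignores unused inputs. We then compute it to leading order in the width. The depth is fixed, the activation is any standardized Lipschitz non-linearity, and the weights are deterministic, bounded in operator norm and incoherent. The capacity of the read-out propagates as a matrix whose off-diagonal part is damped by each layer. Donier's markovian rule holds for all such networks if and only if the activation has zero mean slope. We also obtain the capacity of the hidden weights, when the outputs are numerous and no neuron has vanishing outgoing weights. Finally, for differential layers with zero mean slope, taking the width and then the depth to infinity yields a mixture of diffusions in place of a single one.
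\end{abstract}

\section{Introduction}

A linear model with $p$ independent parameters can adjust $p$ directions of its input space. Donier \cite{D1} turned this remark into a diagnostic tool, the \emph{capacity allocation} $\kappa$, which counts how many parameters are spent on each input. In \cite{D2} he carried the idea over to layers $Y\mapsto f(P^TY)$, and found that for a ``pseudo-random'' activation $f$ capacity flows backwards like a Markov chain:
\begin{equation}\label{eq:markov}
\kappa^{l-1}=D_l\,\kappa^l,\qquad D_l:=P_l\circ P_l ,
\end{equation}
where $\circ$ is the entrywise product. Three questions were left open in \cite{D2,D3}. What should capacity mean for an ordinary activation? When is Eq.~\eqref{eq:markov} valid? And what is the capacity of the hidden weights, which make up most of the parameters?

The common obstacle is that the slopes of the neurons depend on the very inputs that they multiply. It is customary to neglect such dependencies, for instance in the study of receptive fields \cite{Luo} or of gradient propagation \cite{Schoenholz}, and this can often be justified when the weights are random \cite{Yang}. Capacity, however, is meant to describe one given network. The weights should therefore be held fixed, and only the input should be random.

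In this paper, we answer the three questions for white Gaussian inputs. Points (ii) and (iii) concern wide networks of fixed depth with a Lipschitz activation, whose weights are bounded and incoherent in the sense of Section \ref{sec:hyp}.
\begin{enumerate}[(i)]
\item Three elementary requirements determine the capacity allocation of every non-linear model (Theorem \ref{thm:unique}).
\item The capacity of the read-out follows an explicit matrix recursion. Eq.~\eqref{eq:markov} holds for all such networks exactly when $\E f'(Z)=0$ for $Z\sim\mathcal N(0,1)$ (Theorem \ref{thm:readout}). It is thus correct for the absolute value, and can fail at leading order for ReLU and tanh.
\item With many outputs and no vanishing outgoing weights, the capacity of any family of hidden weights, shared or not, is given by a second recursion (Theorem \ref{thm:hidden}). When $\E f'(Z)=0$, and under one more incoherence condition, a weight that lies $k$ activations below the output sends at most a fraction $2^{-k}$ of its capacity directly to its own input. The rest is carried by the slopes of the neurons above it (Corollary \ref{cor:weight}).
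\end{enumerate}

Several ingredients come from earlier work. The correlation map $q$ below is the dual activation of \cite{Daniely}. Splitting $f$ into a linear part and a remainder underlies Gaussian equivalence, which was proved in \cite{Goldt} for one hidden layer with deterministic weights. Our recursion for the feature covariance is the one conjectured in \cite{Schroder} for structured random weights, in a stronger norm than ours. Iterations with deterministic delocalized matrices are analyzed diagrammatically in \cite{Gorini}, and Lemma \ref{lem:dec} is in the spirit of \cite{AF}, where the randomness comes from signs and permutations. We also use the normal approximation method of \cite{Chatterjee,NP} and the Kronecker factorization proposed in \cite{MG}. Eq.~\eqref{eq:markov} itself appears in the attribution literature as the $w^2$-rule \cite{Montavon}. None of these works computes a capacity allocation.

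Section \ref{sec:def} defines the capacity and treats a single layer. Section \ref{sec:multi} deals with deep networks. Section \ref{sec:app} draws the consequences for receptive fields and for the deep limit. The probabilistic estimates are proved in the appendices.

\section{Capacity allocation of non-linear models}\label{sec:def}

\subsection{The problem}

Let the input $Y\in\R^n$, $n\ge3$, have a density. Let $\mathcal H$ be the Hilbert space of square-integrable functions $F(Y)\in\R^m$ modulo constants, with inner product $(F,G)=\sum_s\Cov(F_s,G_s)$. At a given value of its parameters, a model $\varphi_W$ can move along its \emph{tangent space} $\cT\subset\mathcal H$, spanned by the functions $\partial\varphi_W/\partial W_e$. The dimension of $\cT$ is the number of independent parameters.

A \emph{capacity allocation} assigns a number $\kappa_\cT(\cS)\ge0$ to every finite-dimensional $\cT\subset\mathcal H$ and every subspace $\cS\subset\R^n$, in such a way that:
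\begin{enumerate}[(i)]
\item $\kappa_\cT(\cS)$ is additive over orthogonal sums, both in $\cT$ and in $\cS$,
\item $\kappa_\cT(\R^n)=\dim\cT$,
\item $\kappa_\cT(\cS)=0$ if the functions of $\cT$ depend only on the projection of $Y$ on $\cS^\perp$.
\end{enumerate}
When $Y\sim\mathcal N(0,I)$, we write $F_{ab}$ for the component of $F$ of Hermite degree $a$ in the coordinates of $\cS$ and $b$ in those of $\cS^\perp$.

\begin{theorem}\label{thm:unique}
A capacity allocation exists if and only if $Y$ is Gaussian with covariance proportional to $I$, and it is then unique. For $Y\sim\mathcal N(0,I)$ and any orthonormal basis $(F^e)$ of $\cT$,
\begin{equation}\label{eq:def}
\kappa_\cT(\cS)=\sum_e\sum_{a+b\ge1}\frac{a}{a+b}\,\|F^e_{ab}\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Eq.~\eqref{eq:def} is the trace over $\cT$ of a quadratic form, and Hermite degrees add over orthogonal subspaces. It therefore satisfies (i)--(iii). Other isotropic Gaussians reduce to this case by shifting and scaling.

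Conversely, take any allocation and set $k(F;u)=\|F\|^2\|u\|^2\kappa_{\R F}(\R u)$. Gleason's theorem \cite{Gleason} states that in finite dimension at least 3, a non-negative function on the unit sphere with the same sum over all orthonormal bases is a quadratic form. Hence $k$ is quadratic in $u$. It is also quadratic in $F$ on every finite-dimensional subspace, and so on $\mathcal H$. Its polarization $k(F,G;u)$ is positive semi-definite and continuous in $(F,G)$, and it is a quadratic form in $u$ with trace $(F,G)$.

Let $F$ depend only on $p\cdot Y$ and $G$ only on $p'\cdot Y$, with $p,p'$ not parallel. By (iii) and Cauchy--Schwarz, $k(F,G;u)$ vanishes when $u\perp p$ and when $u\perp p'$. Thus, for some number $\lambda$,
\begin{equation}\label{eq:ridge}
k(F,G;u)=\lambda\,(p\cdot u)(p'\cdot u),\qquad (F,G)=\lambda\; p\cdot p' .
\end{equation}
If $p\perp p'$, all such $F$ and $G$ are uncorrelated, so $p\cdot Y$ and $p'\cdot Y$ are independent. For unit vectors, the same applies to $(p+p')\cdot Y$ and $(p-p')\cdot Y$. By the Kac--Bernstein theorem \cite{Feller}, two independent variables whose sum and difference are independent are Gaussian. So $Y$ is Gaussian, and it is isotropic because orthogonal projections are uncorrelated.

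If $p\cdot p'\neq0$, Eq.~\eqref{eq:ridge} determines $k(F,G;u)$. Polynomials in $p\cdot Y$ depend continuously on $p$, and as $p$ varies they span a dense subspace of $\mathcal H$. So $k$ is unique, and by (i) so is $\kappa$.
\end{proof}

From now on $Y\sim\mathcal N(0,I)$. For a linear model, Eq.~\eqref{eq:def} reduces to the formula $\|K^TS\|_F^2$ of \cite{D1}. For a single multilinear function of unit variance, it gives the Shapley effects of \cite{Owen}. We use it in place of the augmented input space of \cite{D2}.

\subsection{Rewriting the problem with two correlated inputs}

Let $\Pi$ be the projector on $\cS$. For $\sigma,\rho\in[0,1]$, let $Y'\sim\mathcal N(0,I)$ be jointly Gaussian with $Y$, with $\E[YY'^T]=\sigma\Pi+\rho(I-\Pi)$. For a vector- or matrix-valued function $U$, write $\mathring U=U-\E U$ and
\begin{equation}\label{eq:mehler}
\br U:=\E\big[U(Y)U(Y')^T\big]=\sum_{a,b}\sigma^a\rho^b\,\E\big[U_{ab}U_{ab}^T\big],
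\end{equation}
where the equality is Mehler's formula. We denote by $\br U_\rho$ the value at $\sigma=\rho$, and by $\partial\br U$ the derivative in $\sigma$ at that point. For a Lipschitz vector $U$, differentiating the Hermite expansion gives $\partial\br U=\E[\nabla U(Y)\,\Pi\,\nabla U(Y')^T]$.

Suppose that the rows of $F$ span $\cT$. Since $\int_0^1a\rho^{a+b-1}\dd\rho=a/(a+b)$, Eq.~\eqref{eq:def} becomes
\begin{equation}\label{eq:trace}
\kappa_\cT(\cS)=\tr(\sG^+\sK),\qquad \sG:=\br F_1-\br F_0,\qquad \sK:=\int_0^1\partial\br F\,\dd\rho ,
\end{equation}
where $\sG^+$ is the pseudo-inverse. This makes precise the link between capacities and gradients that was suggested in \cite{D2}. The formula is stable in the trace norm $\|\cdot\|_1$.

\begin{lemma}\label{lem:stab}
\begin{enumerate}[(a)]
\item If $\hat\sG\succeq cI$ with $c>0$, then $|\kappa_\cT(\cS)-\tr(\hat\sG^{-1}\hat\sK)|\le c^{-1}\big(\|\sG-\hat\sG\|_1+\|\sK-\hat\sK\|_1\big)$.
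\item Replacing $F$ by $F^*$ moves $\sG$ and $\sK$ by at most $\|F-F^*\|_{L^2}(\|F\|_{L^2}+\|F^*\|_{L^2})$ in trace norm, where $\|F\|_{L^2}^2=\E\|F\|_F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Change parameters so that $\hat\sG=I$. This preserves both traces and multiplies trace norms by at most $1/c$. As $0\preceq\sK\preceq\sG$, we have $\sK=\sG^{1/2}B\sG^{1/2}$ with $0\preceq B\preceq I$ and $\tr B=\kappa_\cT(\cS)$. Then $|\tr B-\tr\sK|=|\tr B(I-\sG)|\le\|I-\sG\|_1$.

(b) Both matrices have entries $\E[F^e\cdot OF^{e'}]$ for an operator $0\preceq O\preceq I$ on $L^2$. Apply the Cauchy--Schwarz inequality for Hilbert--Schmidt operators.
\end{proof}

\subsection{Single layers}\label{sec:single}

Throughout, $f$ is Lipschitz, non-linear, and \emph{standardized}: $\E f(Z)=0$ and $\E f(Z)^2=1$. ReLU, tanh and the absolute value all qualify after a shift and a rescaling. We fix a bounded Borel version of $f'$. With $Z_r$ a copy of $Z$ with correlation $r$, and $f_k$ the normalized Hermite coefficients of $f$, set
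\[
q(r)=\E f(Z)f(Z_r)=\sum_{k\ge1}f_k^2r^k,\qquad \mu=\E f'(Z),\qquad \chi=\E f'(Z)^2 .
\]
Then $q'(r)=\E f'(Z)f'(Z_r)$ is continuous on $[-1,1]$, with $q'(0)=\mu^2<1$ and $q'(1)=\chi$. We write $q[M]$ for the entrywise image of a matrix $M$, and $\diag M$ for its diagonal part.

Consider $\varphi=A^Tf(P^TY)$, where $P$ has orthonormal columns and the vector $A$ varies along the span of the orthonormal columns of a matrix $K$. Here $\br{f(P^TY)}=q[\rho I+(\sigma-\rho)P^T\Pi P]$, so Eq.~\eqref{eq:trace} gives exactly
\[
\kappa(\cS)=\tr\Big(KK^T\big(\mu^2P^T\Pi P+(1-\mu^2)\diag(P^T\Pi P)\big)\Big).
\]
For $\mu=0$ this is Eq.~\eqref{eq:markov}, with feature capacities $(KK^T)_{jj}$. For $\mu\ne0$, let $P$ be a normalized Hadamard matrix, let $\cS$ be spanned by half of the coordinates, and take $KK^T=P^T\Pi P$. Then Eq.~\eqref{eq:markov} predicts $n/4$, whereas $\kappa(\cS)=(1+\mu^2)n/4$.

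\section{Multiple neural network layers}\label{sec:multi}

\subsection{Hypotheses on the weights}\label{sec:hyp}

We now consider
\[
h^0=Y,\qquad z^l=P_l^Th^{l-1},\qquad h^l=f(z^l),\qquad P_l\in\R^{n_{l-1}\times n_l},\quad 1\le l\le L .
\]
All statements refer to a sequence of networks with $L$ and $f$ fixed and $N=n_0+\dots+n_L\to\infty$. The subspaces involved may vary arbitrarily along the sequence, so the estimates are uniform in them. Constants $C,c>0$ do not depend on $N$.

For a possibly random matrix $M$ with at most $N$ rows and columns, let
\[
|M|_p=\Big(\frac1N\sum_{i,j}\E|M_{ij}|^p\Big)^{1/p}.
\]
We say that $M$ is \emph{bounded} if its operator norm is at most $C$, and \emph{flat} if $|M|_4\to0$. We write $M\approx M'$ if $|M-M'|_2\to0$. For bounded matrices $|M|_4^4\le C|M|_2^2\le C'$, and a bounded matrix whose entries tend uniformly to zero is flat. For deterministic matrices $\|M\|_1\le N|M|_2$.

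We call the weights \emph{incoherent} if the $P_l$ are bounded with unit columns, and if $E_k^TE_k-I$ is flat for each $k$, where
\[
E_k=\big[\,I,\;P_k,\;P_kP_{k+1},\;\dots,\;P_k\cdots P_L\,\big].
\]
When $\mu=0$, we only require this for $E_k=[I,P_k]$. In that case it is enough that the individual weights be small and that distinct columns be nearly orthogonal. For example, one may use the same Hadamard matrix in every layer. Nothing is assumed about how the weights were obtained, and they may be shared across positions.

\subsection{General formula}

Let $\rho_0=\rho$ and $\rho_l=q(\rho_{l-1})$. Each $\rho_l$ is an increasing bijection of $[0,1]$, so $\dd\rho_L$ is a probability measure on the values of $\rho$. Define also
\[
\nu_l(\rho)=\frac{\mu^2}{q'(\rho_{l-1})},\qquad \Sigma^0=I,\qquad \Sigma^l=\mu^2P_l^T\Sigma^{l-1}P_l+(1-\mu^2)I .
\]

\begin{theorem}\label{thm:readout}
Let the weights be incoherent, and let $\varphi=A^Th^L$, where the vector $A$ varies along the span of the orthonormal columns of $K$. Starting from $\Gamma^L=K(K^T\Sigma^LK)^{-1}K^T$, set
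\begin{equation}\label{eq:law}
\Gamma^{l-1}=P_l\big(\nu_l\,\Gamma^l+(1-\nu_l)\diag\Gamma^l\big)P_l^T .
\end{equation}
Then
\[
\kappa(\cS)=\int_0^1\tr\big(\Pi\,\Gamma^0(\rho)\big)\,\dd\rho_L+o(N).
\]
If $\mu=0$, the capacities $\kappa^0$ of the input coordinates satisfy $\|\kappa^0-D_1\cdots D_L\kappa^L\|_{\ell^1}=o(N)$, where $\kappa^L_j=(KK^T)_{jj}$. If $\mu\neq0$, this fails for some incoherent networks.
\end{theorem}

The theorem is informative when the number of trained parameters is proportional to $N$. The value $\nu_l(1)=\mu^2/\chi$ is the decoupling parameter $\nu$ of \cite{D2}. Eq.~\eqref{eq:law} shows what it measures: the fraction of the off-diagonal capacity that survives a layer. All values of $\rho$ contribute, and for ReLU $\nu_l$ ranges from $1$ to $\frac12$.

\subsection{Layer decoupling}

We first move the linear part of $f$ into the weights. Let $g(t)=f(t)-\mu t$, so that $\E g(Z)=\E g'(Z)=0$. Let $\hat g(r)=q(r)-\mu^2r$, so that $\hat g'(r)=\E g'(Z)g'(Z_r)$. Set $\xi^0=Y$ and $\xi^l=g(z^l)$, and stack the layers $0,\dots,L$ into vectors of $\R^N$, with $z^0=0$. Since $h^l=\mu P_l^Th^{l-1}+\xi^l$,
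\begin{equation}\label{eq:stack}
z=R\xi,\qquad h=\Lambda^T\xi,\qquad R_{lk}=\mu^{l-k-1}(P_{k+1}\cdots P_l)^T\ \ (k<l),\qquad \Lambda=I+\mu R^T .
\end{equation}
The other blocks of $R$ vanish, and $0^0=1$. Writing $R_{\cdot k}$ for the $k$-th block column, we will use the following property.

\begin{quote}
\textbf{(H)} $R$ is strictly block lower triangular, bounded and flat. Each $R_{\cdot k}R_{\cdot k}^T$ is the sum of a flat matrix and of a diagonal matrix equal to a constant $w_{lk}\geq 0$ on layer $l$. The functions of $\rho$ defined by $\omega_0=\rho$, $r_l=\sum_{k<l}w_{lk}\omega_k$ and $\omega_l=\hat g(r_l)$ satisfy $r_l(1)=1$ for $l\ge1$.
\end{quote}

\noindent Incoherent weights satisfy (H) with $w_{lk}=\mu^{2(l-k-1)}$ for $k<l$, and $r_l=\rho_{l-1}$. Note that $r_l\le\rho$ by convexity.

The next lemma replaces the independence hypothesis. Call a bounded diagonal matrix, function of a standard Gaussian vector $V$, a \emph{gate} if for each $\delta>0$ it is within $\delta+o(1)$, in $|\cdot|_2$, of a diagonal matrix that has mean zero, is bounded independently of $\delta$, and whose diagonal is a $C_\delta$-Lipschitz vector-valued function of $V$. A \emph{chain} is a product $R_1\eta_1\cdots R_a\eta_a$ of fixed length $a\ge0$, where the $\eta_j$ are gates and the $R_j$ are deterministic, bounded and flat.

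\begin{lemma}\label{lem:dec}
Let $U,U'$ be chains and $\eta,\eta'$ gates, all functions of the same $V$. Let $X$ be deterministic and bounded, and $M=UXU'^T$. Then:
\begin{enumerate}[(a)]
\item $\E[\eta U]\approx0$, and $UX$ is flat if $U$ has positive length,
\item $M-\E M$ is flat,
\item $\E[\eta M\eta']\approx\Xi\circ\E M$, where $\Xi_{ij}=\E[\eta_{ii}\eta'_{jj}]$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:dec}. We apply the lemma to the diagonal matrix $\eta$ with entries $g'(z_i)$ on layers $l\ge1$ and $0$ on layer $0$. Let $\Omega$ and $\mathbf r$ be the diagonal matrices equal to $\omega_l$ and $r_l$ on layer $l$, with $r_0=0$. For $\rho<1$ let $\Xi_2=\hat g''[\mathbf r]$, and for $\rho\le1$ let $\Xi_1=\hat g'[\mathbf r]$, which is diagonal. With $\iota$ the inclusion of layer $0$ in $\R^N$, define $\Omega_\cS$ by
\begin{equation}\label{eq:forward}
\Omega_\cS=\iota\Pi\iota^T+\Xi_1\circ(R\,\Omega_\cS R^T).
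\end{equation}
The maps $M\mapsto\Xi_1\circ(RMR^T)$ and $M\mapsto\Xi_1\circ(R^TMR)$ are nilpotent, and bounded both for the operator norm and for $|\cdot|_2$. Equations of this type therefore have a unique solution, and any matrix that solves them up to $\approx$ agrees with it up to $\approx$.

\begin{proposition}\label{prop:main}
Assume (H). Let $\varrho_{ij}=\br{\mathring z}_{ij}/(s_is_j)$, where $s_i^2=\max(1,\Var z_i)$. For fixed $\sigma,\rho\in[0,1]$ and any bounded deterministic $X$:
\begin{enumerate}[(a)]
\item $\|\E\xi\|^2=o(N)$, $\br{\mathring\xi}_\rho\approx\Omega$ and $\partial\br\xi\approx\Omega_\cS$,
\item $\eta$ is a gate, and $\Xi_{ij}=\E[\eta_{ii}(Y)\eta_{jj}(Y')]$ satisfies $\Xi\circ X\approx\hat g'[\varrho]\circ X$,
\item $\diag(s_i^{-1})\approx I$, and if $\sigma=\rho$ then $\psi[\varrho]\circ X\approx\psi[\mathbf r]\circ X$ for every continuous $\psi$ on $[-\rho,\rho]$.
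\end{enumerate}
\end{proposition}

\noindent This is proved in Appendix \ref{app:prop}.

\begin{proof}[Proof of Theorem \ref{thm:readout}]
The $l$-th diagonal block of $\Lambda^T\Omega\Lambda$ at $\rho=1$ is $\Sigma^l$. Let $\Sigma_\cS^l$ be the same block of $\Lambda^T\Omega_\cS\Lambda$. By Proposition \ref{prop:main}(a), $\Cov(h^L)\approx\Sigma^L$ and $\partial\br{h^L}\approx\Sigma_\cS^L$. Since $\Sigma^L\succeq(1-\mu^2)I$, dominated convergence and Lemma \ref{lem:stab} with $F=K^Th^L$ give
\[
\kappa(\cS)=\int_0^1\tr(\Gamma^L\Sigma_\cS^L)\,\dd\rho+o(N).
\]
As $\Omega_\cS$ is block diagonal, Eq.~\eqref{eq:forward} yields $\Sigma_\cS^0=\Pi$ and
\[
\Sigma_\cS^l=q'(\rho_{l-1})\big(\nu_lM+(1-\nu_l)\diag M\big),\qquad M=P_l^T\Sigma_\cS^{l-1}P_l .
\]
Hence $\tr(\Gamma^l\Sigma_\cS^l)=q'(\rho_{l-1})\tr(\Gamma^{l-1}\Sigma_\cS^{l-1})$, and the factors $q'(\rho_{l-1})$ multiply to $\dd\rho_L/\dd\rho$.

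If $\mu=0$, then $\Gamma^L=KK^T$ and the diagonals of the $\Gamma^l$ follow Eq.~\eqref{eq:markov}. The $\ell^1$ bound follows by taking for $\cS$ the coordinates where the error is positive, then those where it is negative. If $\mu\ne0$, the Hadamard example of Section \ref{sec:single} is incoherent and has error $\mu^2n/4$.
\end{proof}

\subsection{Hidden layers}

We now train the weights $P_l$ in the model $\varphi=A^Th^L$, where $A$ is a fixed matrix. A perturbation $(\delta P_1,\dots,\delta P_L)$ is identified with the $N\times N$ matrix $X$ whose block $(l-1,l)$ is $\delta P_l$. Its tangent function is the one computed by back-propagation with our version of $f'$. The allowed perturbations form a linear space $\mathcal X$, which may encode frozen layers, locality or weight sharing.

Let $Q$ be the $N\times N$ matrix with $AA^T$ in its last diagonal block and zeros elsewhere. Define $H$, $\Theta$ and $\Theta_\cS$ from the top layer down by
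\begin{equation}\label{eq:backward}
\begin{aligned}
H&=\Lambda Q\Lambda^T+R^T\Theta R,\qquad\qquad \Theta=\Xi_1\circ H,\\
\Theta_\cS&=\Xi_1\circ(R^T\Theta_\cS R)+\Xi_2\circ(R\,\Omega_\cS R^T)\circ H .
\end{aligned}
\end{equation}
With $\tilde X=\Lambda X\Lambda$ and $\bar\Theta=\mu^2Q+\Theta$, consider the quadratic forms
\begin{equation}\label{eq:forms}
\hat\sG(X)=\tr\big(\tilde X^T\Omega\tilde X\bar\Theta\big)\Big|_{\rho=1},\qquad
\hat\sK(X)=\int_0^1\tr\big(\tilde X^T\Omega_\cS\tilde X\bar\Theta+\tilde X^T\Omega\tilde X\Theta_\cS\big)\,\dd\rho .
\end{equation}

\begin{theorem}\label{thm:hidden}
Let the weights be incoherent, let $A$ be bounded, and let all rows of $P_2,\dots,P_L,A$ have norm at least $c$. For every space of perturbations $\mathcal X$, with $\hat\sG$-orthonormal basis $(X^e)$, and every $\cS$,
\[
\kappa_{\mathcal X}(\cS)=\sum_e\hat\sK(X^e)+o(N^2).
\]
\end{theorem}

The conditions on $A$ require a number of outputs at least proportional to $n_L$, and hold for $A=I$. The first term of $\hat\sK$ is the capacity spent on the signal that a weight reads. The second is spent on the slopes that transmit its effect, and is lost if these are treated as independent of the input.

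\begin{proof}
\emph{Back-propagation.} Let $b^L=A$, $\beta^l=\diag(f'(z^l))\,b^l$ and $b^{l-1}=P_l\beta^l$. Let $\bar A$ be $A$ padded with zeros to $N$ rows, so that $Q=\bar A\bar A^T$. In stacked form,
\[
b=\Lambda\bar A+R^T\eta b=\sum_{a\le L}(R^T\eta)^a\Lambda\bar A,\qquad \beta=(\mu I+\eta)b=\Lambda(\mu\bar A+\eta b).
\]
The tangent function of $X$ is $\beta^TX^Th$, in which the block $\beta^0$ plays no role. By Lemma \ref{lem:dec}(a,c) and Proposition \ref{prop:main}(b), for all $\sigma,\rho\in[0,1]$,
\begin{equation}\label{eq:three}
\br b\approx\Lambda Q\Lambda^T+R^T\br{\eta b}R,\qquad
\br{\eta b}\approx\hat g'[\varrho]\circ\br b,\qquad
\br\beta\approx\Lambda\big(\mu^2Q+\br{\eta b}\big)\Lambda^T .
\end{equation}
With Proposition \ref{prop:main}(c), this gives $\br b_\rho\approx H$, $\br{\eta b}_\rho\approx\Theta$ and $\br\beta_\rho\approx\Lambda\bar\Theta\Lambda^T$.

\smallskip
\emph{Factorization.} The tangent functions are linear combinations of the $N^2$ rows of $h\otimes\beta$. Since $\|\E h\|^2=o(N)$, Lemma \ref{lem:stab}(b) allows us to use $F=\mathring h\otimes\beta$ instead, at a cost $o(N^2)$. As $h$ is $C$-Lipschitz, the Gaussian Poincar\'e inequality shows that $\Cov(h)$ is bounded. A second application gives, for any fixed matrix $B$,
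\[
\Var\big(\mathring h(Y)^TB\,\mathring h(Y')\big)\le C\,\E\big(\|B\mathring h\|^2+\|B^T\mathring h\|^2\big)\le C\|B\|_F^2 .
\]
By duality, $\sum_{j,j'}\Cov(\mathring h_j(Y)\mathring h_{j'}(Y'),v)^2\le C\Var v$ for any random variable $v$. Summing over the entries $v$ of the bounded matrix $\beta(Y)\beta(Y')^T$ gives $\|\br F-\br{\mathring h}\otimes\br\beta\|_F^2\le CN$. Therefore
\begin{equation}\label{eq:kron}
N^{-2}\big\|\br F-\br{\mathring h}\otimes\br\beta\big\|_1\to0 .
\end{equation}

\smallskip
\emph{Differentiation.} Fix $\rho<1$. By Eq.~\eqref{eq:mehler}, all brackets are analytic in the disc $|\sigma|<1$, and $|\varrho_{ij}|\le\max(|\sigma|,\rho)$ there. The errors in Eqs.~\eqref{eq:three} and \eqref{eq:kron} are thus analytic and uniformly bounded in the disc, in the norms $|\cdot|_2$ and $N^{-2}\|\cdot\|_1$ respectively. They tend to zero on $[0,1)$. Pairing them with arbitrary linear forms of norm one and applying Vitali's theorem, we see that their derivatives at $\sigma=\rho$ also tend to zero. In particular $\partial\br b\approx R^T\partial\br{\eta b}R$, and
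\[
\partial\br{\eta b}\approx\hat g'[\varrho]\circ\partial\br b+\hat g''[\varrho]\circ\partial\varrho\circ\br b_\rho .
\]
Here $\partial\br b$ and $\partial\varrho$ are bounded by Cauchy's estimate, and the entrywise product of two bounded matrices is bounded. By Proposition \ref{prop:main}(a,c), $\partial\varrho\approx R\,\Omega_\cS R^T$, and $\hat g'[\varrho],\hat g''[\varrho]$ may be replaced by $\Xi_1,\Xi_2$. So $\partial\br{\eta b}\approx\Theta_\cS$. Differentiating Eq.~\eqref{eq:kron}, we obtain, up to $o(N^2)$ in trace norm,
\begin{equation}\label{eq:integrand}
\partial\br F=(\Lambda^T\Omega_\cS\Lambda)\otimes(\Lambda\bar\Theta\Lambda^T)+(\Lambda^T\Omega\Lambda)\otimes(\Lambda\Theta_\cS\Lambda^T).
\end{equation}

\smallskip
\emph{Integration.} By dominated convergence, Eq.~\eqref{eq:integrand} can be integrated over $[0,\rho_*]$ for any $\rho_*<1$. Its right side has operator norm at most $C(1+\hat g''(\rho))$, which is integrable on $[0,1]$. For the left side, Eq.~\eqref{eq:mehler} gives
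\[
0\preceq\int_{\rho_*}^1\partial\br F\,\dd\rho\preceq\br F_1-\br F_{\rho_*}.
\]
Now $\Omega$ and $\Theta$ are continuous at $\rho=1$ in operator norm, uniformly in $N$. By Eq.~\eqref{eq:kron}, the last matrix thus has trace at most $(\delta+o(1))N^2$, where $\delta\to0$ as $\rho_*\to1$. Hence $\|\sK-\hat\sK\|_1=o(N^2)$. Eq.~\eqref{eq:kron} at $\sigma=\rho=1$ and at $\sigma=\rho=0$ gives $\|\sG-\hat\sG\|_1=o(N^2)$. Both bounds survive restriction to $\mathcal X$.

\smallskip
\emph{Inversion.} By Lemma \ref{lem:stab}(a), it remains to bound $\hat\sG$ from below. At $\rho=1$ we have $\Theta^l=(\chi-\mu^2)\diag H^l$ for $l\geq 1$, with $H^L=AA^T$ and $H^l\succeq P_{l+1}\Theta^{l+1}P_{l+1}^T$. The assumption on the rows gives $\Theta^l\succeq cI$ for $l\ge1$. Moreover $\Lambda^T\Omega\Lambda\succeq cI$, because $\Omega\succeq(1-\mu^2)I$ and $\Lambda^{-1}$ is bounded. Finally, $X^TX$ is block diagonal and the diagonal blocks of $\Lambda\bar\Theta\Lambda^T$ dominate the $\Theta^l$. Thus $\hat\sG(X)\ge c\tr(X^TX\Lambda\bar\Theta\Lambda^T)\ge c'\|X\|_F^2$.
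\end{proof}

\section{Applications to the analysis of deep networks}\label{sec:app}

In this section $\mu=0$, so that $\chi=\sum_kkf_k^2\ge2$. For the absolute value, $\chi=\pi/(\pi-2)$. We take $\cS$ to be spanned by a set of input coordinates.

\subsection{The receptive field of a single weight}

Let $u^l=D_l^T\cdots D_1^T\mathbf 1_\cS$. The entry $u^l_i$ is the probability that the Markov chain \eqref{eq:markov}, started at neuron $i$ of layer $l$, ends in $\cS$. Let $\gamma^l=D_{l+1}\cdots D_L\mathbf 1$, and for $k\ge l$ set
\[
\pi^{lk}_{it}=\frac{(D_{l+1}\cdots D_k)_{it}\,\gamma^k_t}{\gamma^l_i},\qquad
\lambda_k=\frac{q'(\rho_{k-1})}\chi,\qquad
\theta_{lk}=\int_0^1\rho_{l-1}\frac{\dd\lambda_k}{\dd\rho}\prod_{\substack{l\le k'\le L\\k'\ne k}}\lambda_{k'}\;\dd\rho .
\]
The stochastic matrix $\pi^{lk}$ describes the reversed chain, which climbs from layer $l$ to layer $k$. To the weight $e$ that connects neuron $j$ of layer $l-1$ to neuron $i$ of layer $l$, associate
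\begin{equation}\label{eq:weight}
\kappa_e(\cS)=\chi^{-(L-l+1)}\,u_j^{l-1}+\sum_{k=l}^L\theta_{lk}\sum_t\pi^{lk}_{it}\,u^k_t .
\end{equation}

\begin{corollary}\label{cor:weight}
In Theorem \ref{thm:hidden}, let $\mu=0$ and $A=I$, and assume that the off-diagonal part of $P_l\diag(\gamma^l)P_l^T$ is flat for $l\ge2$.
\begin{enumerate}[(a)]
\item Any set $\mathcal E$ of separately trained weights has capacity $\sum_{e\in\mathcal E}\kappa_e(\cS)+o(N^2)$. Moreover $\chi^{-(L-l+1)}+\sum_k\theta_{lk}=1$.
\item If $\mathcal E$ contains no weight of layer $L$, then for each $\cS$ the same formula holds for the scalar model $a^Th^L$, for all but a vanishing fraction of the vectors $a\in\{-1,1\}^{n_L}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\Lambda=I$, all matrices in Eqs.~\eqref{eq:forward} and \eqref{eq:backward} other than $R$ and $\Xi_2$ are block diagonal, and
\[
\Omega^l=\rho_lI,\qquad \Omega^l_\cS=\frac{\dd\rho_l}{\dd\rho}\diag(u^l),\qquad \Theta^l=\chi^{L-l+1}\lambda_l\cdots\lambda_L\diag(\gamma^l).
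\]
The off-diagonal part of $H^k$ is flat for $k\geq 1$, and $|M\circ M'|_2\le|M|_4|M'|_4$. So the source term for $\Theta_\cS$ in layer $k$ agrees, up to $\approx$, with its diagonal part
\[
\chi^{L-k+1}\frac{\dd\lambda_k}{\dd\rho}\lambda_{k+1}\cdots\lambda_L\,\diag(\gamma^k\circ u^k).
\]
Carrying it down to layer $l$ multiplies its diagonal by $\chi^{k-l}\lambda_l\cdots\lambda_{k-1}D_{l+1}\cdots D_k$. Also,
\[
\int_0^1\frac{\dd\rho_{l-1}}{\dd\rho}\,\lambda_l\cdots\lambda_L\,\dd\rho=\chi^{-(L-l+1)}\int_0^1\dd\rho_L=\chi^{-(L-l+1)} .
\]
Up to $o(N^2)$ in trace norm, the two forms \eqref{eq:forms} are therefore diagonal, with entries $\chi^{L-l+1}\gamma_i^l$ and $\chi^{L-l+1}\gamma_i^l\,\kappa_e(\cS)$. The coefficients in Eq.~\eqref{eq:weight} add up to the increment of $\rho_{l-1}\lambda_l\cdots\lambda_L$ over $[0,1]$, which is $1$. This proves (a). Part (b) is proved in Appendix \ref{app:scalar}.
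\end{proof}

Eq.~\eqref{eq:weight} describes the route taken by the unit of capacity that a weight carries. A fraction $\chi^{-(L-l+1)}\le2^{-(L-l+1)}$ descends from the neuron that the weight reads. A fraction $\theta_{lk}$ climbs from the neuron that it feeds up to layer $k$, and only then descends. If a parameter is shared within a layer, the same proof gives it the average of $\kappa_e$ over its copies, weighted by $\gamma^l_i$.

For example, suppose that the neurons sit on a large ring of sites, and that $D_l$ is a random walk with steps uniform in $\{-1,0,1\}$. A weight of the first layer feeds a neuron that sees three sites. Yet the fraction $\theta_{1k}$ of its capacity is spread by $2k-1$ steps of the walk. It reaches distance $2L-1$, whereas no output sees further than $L$.

Using $\rho_{l-1}$ as the variable of integration shows that $\theta_{lk}$ does not change when the first $l-1$ layers are removed. The capacity of layer $l$ is thus the image under Eq.~\eqref{eq:markov} of a source placed at its own inputs. Such a source was postulated in \cite{D3}, and Eq.~\eqref{eq:weight} gives its value.

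\subsection{Differential layers and the deep limit}

For plain incoherent layers with $\mu=0$, Theorem \ref{thm:readout} justifies Eq.~\eqref{eq:markov}, and hence the diffusion limits derived from it, provided that the width tends to infinity first. Differential layers behave differently. We normalize them to keep unit variances:
\[
y^0=Y,\qquad y^l=\frac{y^{l-1}+\sqrt\epsilon\,f(P_l^Ty^{l-1})}{\sqrt{1+\epsilon}},\qquad\text{and now}\quad \rho_l=\frac{\rho_{l-1}+\epsilon\,q(\rho_{l-1})}{1+\epsilon}.
\]

\begin{corollary}\label{cor:diff}
Let $\mu=0$ and fix $\epsilon>0$. Let the $P_l$ be square and bounded with unit columns, and let $E^TE-I$ be flat for $E=[I,P_1,\dots,P_L]$. For a read-out of $y^L$ as in Theorem \ref{thm:readout}, up to $o(N)$ in $\ell^1$,
\begin{equation}\label{eq:diff}
\kappa^0=\int_0^1\frac{I+\epsilon q'(\rho_0)D_1}{1+\epsilon}\cdots\frac{I+\epsilon q'(\rho_{L-1})D_L}{1+\epsilon}\;\kappa^L\,\dd\rho .
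\end{equation}
\end{corollary}

\begin{proof}
With $\xi^l=f(P_l^Ty^{l-1})$, we have $y^l=\sum_{k\le l}\alpha_{lk}\xi^k$ for scalars with $\sum_k\alpha_{lk}^2=1$. So (H) holds with $R_{lk}=\alpha_{l-1,k}P_l^T$, $w_{lk}=\alpha_{l-1,k}^2$ and $r_l=\rho_{l-1}$. Proposition \ref{prop:main} gives $\Cov(y^L)\approx I$ and $\partial\br{y^l}\approx\Sigma_\cS^l$, where $\Sigma^0_\cS=\Pi$ and
\[
(1+\epsilon)\Sigma_\cS^l=\Sigma_\cS^{l-1}+\epsilon q'(\rho_{l-1})\diag(P_l^T\Sigma_\cS^{l-1}P_l).
\]
These matrices are diagonal, and we conclude as in Theorem \ref{thm:readout}.
\end{proof}

The pseudo-random calculation of \cite{D2} gives Eq.~\eqref{eq:diff} with every $q'$ replaced by $1$. To compare the two, group the neurons into finitely many sites, and suppose that each $D_l$ acts on the site totals as the same stochastic matrix $D$. Let $N\to\infty$, and then $L\to\infty$ with $\epsilon=1/L$. The recursion for $\rho_l$ is the Euler scheme for $\dd x/\dd t=q(x)-x$ with $x(0)=\rho$, and the factors in Eq.~\eqref{eq:diff} commute on site totals. These totals therefore converge to
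\[
\int_0^1e^{\tau(\rho)(D-I)}\kappa^L\;v(\rho)\,\dd\rho,\qquad \tau(\rho)=\int_0^1q'(x(t))\,\dd t,\qquad v=e^{\tau-1}.
\]
The function $v=\partial x(1)/\partial\rho$ is a probability density on $[0,1]$. In place of a diffusion run for time $1$, we find a mixture over times ranging from $\tau(0)=0$ to $\tau(1)=\chi$. The mean time is $1+\int_0^1v\log v$, which is strictly larger than $1$ by Jensen's inequality. In this setting, the spatial reach of the capacity depends on the activation.

\section{Conclusion}

For white Gaussian inputs, the capacity of a non-linear model is fixed by positivity, additivity, conservation, and the requirement that unused inputs receive nothing. We have computed it for the read-out and for the hidden weights of wide incoherent networks, without any randomness in the weights. For plain layers, the markovian rule requires nothing more of the activation than zero mean slope. Otherwise, off-diagonal capacity survives from layer to layer and must be propagated too.

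The results are for fixed depth and come without a rate. They describe the leading order, so they say nothing about a few exceptional directions in parameter space. For hidden weights, a scalar output is covered only in the setting of Corollary \ref{cor:weight}(b). Incoherence can be measured on a given network, but we have not tested how well trained networks satisfy it.

\appendix

\section{Proof of the decoupling lemma}\label{app:dec}

Changing a gate by $\delta$ in $|\cdot|_2$ changes each product in Lemma \ref{lem:dec} by at most $C\delta$ in $|\cdot|_2$, and by at most $C\sqrt\delta$ in $|\cdot|_4$. This includes $\Xi\circ\E M=\E[\eta(\E M)\eta']$. We may therefore assume that all gates are centred and Lipschitz. We use the $L^4$ Poincar\'e inequality $\E|\psi-\E\psi|^4\le C\,\E\|\nabla\psi\|^4$ for Lipschitz functions of a standard Gaussian vector \cite{Pisier}, and two observations.

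\paragraph{Fluctuations} Let $B$ be a product of gates and bounded deterministic matrices. By the product rule, each occurrence $B=B_1\eta B_2$ of a gate contributes $\sum_t(B_1)_{it}(B_2)_{tj}\nabla\eta_{tt}$ to $\nabla B_{ij}$. The squared norm of this vector is at most
\[
C\big((B_1\circ B_1)(B_2\circ B_2)\big)_{ij}.
\]
The matrices $B_k\circ B_k$ have bounded row and column sums, hence bounded operator norm. Squaring and summing over $i,j$ gives
\begin{equation}\label{eq:fluct}
|B-\E B|_4\le C\sum_{B=B_1\eta B_2}\min\big(|B_1|_4,|B_2|_4\big).
\end{equation}

\paragraph{Means} Let $B$ be bounded, and suppose that $BX'-\E[BX']$ is flat for every bounded deterministic $X'$. Then $\E[\eta B]\approx0$. Indeed, take $X'=\E[\eta B]^T$. Since $\eta$ is centred,
\begin{equation}\label{eq:mean}
\big|\E[\eta B]\big|_2^2=\frac1N\sum_i\Cov\big(\eta_{ii},(BX')_{ii}\big)\le C\,\big|BX'-\E[BX']\big|_4\to0 .
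\end{equation}

\paragraph{Part (a)} Suppose that $UX$ is flat for all $X$ and all chains of length $1,\dots,a$, which is vacuous for $a=0$. Take a chain $U$ of length at most $a+1$. The factor to the left of any of its gates is a chain of length at most $a$ times a flat deterministic matrix, so it is flat. By Eq.~\eqref{eq:fluct}, $UX-\E[UX]$ is flat. By Eq.~\eqref{eq:mean}, $\E[\eta U]\approx0$ for all these chains. If $U=R_1\eta_1U_1$ has length $a+1$, then $\E[UX]=R_1\E[\eta_1U_1]X\approx0$. Hence $UX$ is flat, which completes the induction.

\paragraph{Part (b)} In $M=UXU'^T$, each gate of $U$ has a flat factor on its left, and each gate of $U'^T$ has a flat factor on its right. Apply Eq.~\eqref{eq:fluct}.

\paragraph{Part (c)} Let $B=(M-\E M)\eta'$, and differentiate $BX'$ as in Eq.~\eqref{eq:fluct}. The gates of $U$ have a flat factor on their left. To the right of a gate of $U'^T$ stands a chain ending with $\eta'$, times $X'$, which is flat by (a). To the left of the final $\eta'$ stands $M-\E M$, which is flat by (b). So $BX'-\E[BX']$ is flat, and Eq.~\eqref{eq:mean} gives $\E[\eta(M-\E M)\eta']\approx0$. \qed

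\section{Proof of Proposition \ref{prop:main}}\label{app:prop}

We recall two bounds from Stein's method (see \cite{Chatterjee} and \cite[Chapters 5--6]{NP}). Let $u=(u_1,u_2)$ be a centred Lipschitz function of a standard Gaussian vector $V$. Let $V_t=tV+\sqrt{1-t^2}\,\tilde V$, with $\tilde V$ an independent copy, and set
\[
\tau_{ab}=\int_0^1\nabla u_a(V_t)\cdot\nabla u_b(V)\,\dd t .
\]
Then $\E\tau=\Cov(u)$. For any centred Gaussian pair $\zeta$ and any smooth $\Psi$ with bounded second derivatives,
\begin{equation}\label{eq:stein}
d_{TV}(u_1,Z)\le2\,\E|\tau_{11}-1|,\qquad
|\E\Psi(u)-\E\Psi(\zeta)|\le\frac12\sum_{a,b}\|\partial_{ab}\Psi\|_\infty\,\E\big|\tau_{ab}-\E\zeta_a\zeta_b\big| .
\end{equation}

We argue by induction on $L$, keeping the normalization $N$. The case $L=0$ is immediate. Assume the proposition for the first $L-1$ layers. Below, $i$ and $j$ range over layers $1,\dots,L$.

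\paragraph{Covariances} The vector $z=R\xi$ does not involve $\xi^L$. The induction hypothesis therefore gives $\|\E z\|^2=o(N)$ and
\[
\br{\mathring z}_\rho\approx R\,\Omega R^T=\sum_k\omega_kR_{\cdot k}R_{\cdot k}^T .
\]
These matrices are bounded, so by (H) the difference $\br{\mathring z}_\rho-\mathbf r$ is flat. At $\rho=1$, this gives $\sum_i(\Var z_i-1)^2=o(N)$. Thus $\diag(s_i^{-1})\approx I$, and $\varrho\approx\br{\mathring z}$ for all $\sigma,\rho$. In particular $\varrho-\mathbf r$ is flat when $\sigma=\rho$. A continuous $\psi$ satisfies $|\psi(x)-\psi(y)|\le\delta+C_\delta|x-y|$, so
\[
\big|(\psi[\varrho]-\psi[\mathbf r])\circ X\big|_2\le\delta|X|_2+C_\delta|\varrho-\mathbf r|_4|X|_4 .
\]
This proves (c).

\paragraph{Gaussian approximation} The chain rule holds almost everywhere, because $\nabla z_i$ vanishes almost everywhere on the preimage of a null set. It gives
\[
\nabla\xi=\iota+\eta J,\qquad J:=\nabla z=\sum_{a<L}(R\eta)^aR\,\iota .
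\]
The matrix $J$ involves only the part of $\eta$ in layers below $L$, which is a gate by induction.

Write $(Y,Y')$ as a linear image of $V$, and take $u=(\mathring z_i(Y),\mathring z_j(Y'))$. The integrands of $\tau$ are the entries $(i,i)$, $(j,j)$ or $(i,j)$ of matrices $J(Y_1)XJ(Y_2)^T$ that do not depend on $i,j$. Here $X$ is deterministic and bounded, and $Y_1,Y_2$ are jointly Gaussian standard vectors. By Lemma \ref{lem:dec}(b) and dominated convergence in $t$, the quantities
\[
e_i=|\E z_i|+\E|\tau_{11}-1|,\qquad e_{ij}=\E|\tau_{12}-\varrho_{ij}|+\E|\tau_{21}-\varrho_{ij}|
\]
satisfy $\sum_ie_i^2=o(N)$ and $\sum_{i,j}e_{ij}^4=o(N)$. By Eq.~\eqref{eq:stein}, $t_i:=d_{TV}(z_i,Z)\le2e_i$.

\paragraph{Gates} Choose a smooth, compactly supported $\psi$ with $\|\psi\|_\infty\le\|g'\|_\infty$ and $\E(\psi-g')^2(Z)\le\delta^2$. Then
\[
\E(\psi-g')^2(z_i)\le\delta^2+Ct_i,\qquad |\E\psi(z_i)|\le\delta+Ct_i .
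\]
Since $z$ is $C$-Lipschitz, the matrices with diagonal entries $\psi(z_i)-\E\psi(z_i)$ show that $\eta$ is a gate. Next, apply Eq.~\eqref{eq:stein} to $\Psi(x,y)=\psi(x)\psi(y)$ and to a standard pair $\zeta$ with correlation $\varrho_{ij}$. After replacing $\psi$ by $g'$ on both sides, we get
\[
|\Xi_{ij}-\hat g'(\varrho_{ij})|\le C\delta+C_\delta(e_i+e_j+e_{ij}).
\]
Both $\Xi$ and $\hat g'[\varrho]$ vanish on the rows and columns of layer $0$. The rows and columns of $X$ have bounded norms, and $\sum e_{ij}^2X_{ij}^2=o(N)$ by Cauchy--Schwarz. Hence $|(\Xi-\hat g'[\varrho])\circ X|_2\le C\delta+o(1)$, which proves (b).

\paragraph{Closing the induction} Couple $z_i$ and $Z$ so that they differ with probability $t_i$. This gives $|\E g(z_i)|\le C\sqrt{t_i}\,(1+|\E z_i|)$, so $\|\E\xi\|^2=o(N)$.

Now insert $\nabla\xi=\iota+\eta J$ in the gradient formula for $\partial\br\xi$. The cross terms are $\approx0$ by Lemma \ref{lem:dec}(a). For the remaining term, use Lemma \ref{lem:dec}(c), parts (b) and (c) of the proposition, and $J=R\nabla\xi$. We obtain
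\[
\partial\br\xi\approx\iota\Pi\iota^T+\Xi_1\circ\big(R\,\partial\br\xi\,R^T\big),
\]
and therefore $\partial\br\xi\approx\Omega_\cS$. Finally, take $\Pi=I$, so that $\partial\br\xi=\frac{\dd}{\dd\rho}\br{\mathring\xi}_\rho$. By (H) and the identity $\dd\omega_l=\hat g'(r_l)\,\dd r_l$, the matrix $\dd\Omega/\dd\rho$ solves the same equation up to $\approx$, since the diagonal part of a flat matrix is $\approx0$. Integrating from $0$ to $\rho$ gives $\br{\mathring\xi}_\rho\approx\Omega$. This proves (a). \qed

\section{Scalar outputs}\label{app:scalar}

We prove Corollary \ref{cor:weight}(b). Let $a$ be uniform in $\{-1,1\}^{n_L}$. For a weight $e=(l,j,i)$ with $l<L$ and an output $s$, let
\[
F_{es}=h^{l-1}_j\beta^l_{is},\qquad \beta^l=\eta^lP_{l+1}\eta^{l+1}\cdots P_L\eta^L .
\]
With $O$ as in Lemma \ref{lem:stab}, the matrices $\sG$ and $\sK$ of the scalar model have entries $\sum_{s,t}a_sa_t\E[F_{es}\,OF_{e't}]$. Their averages over $a$ are the matrices of the model with $A=I$. By Lemma \ref{lem:stab}(a) and Markov's inequality, it suffices to show that their fluctuations are $o(N^2)$ in expected trace norm.

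Centre $h$, replace the gates by their centred Lipschitz approximations at level $\delta$, and centre the resulting $\beta^l$. We have $\E\beta^l\approx0$ by Lemma \ref{lem:dec}(a), and $\E\|\mathring h\|^4\le CN^2$. By Lemma \ref{lem:stab}(b), these changes cost at most $(C\sqrt\delta+o(1))N^2$ on average over $a$. So we may make them, and let $\delta\to0$ at the end.

Since $0\preceq O\preceq I$, the fluctuation has expected squared Frobenius norm at most
\begin{equation}\label{eq:scalar}
2\sum_{e,s,e',t}\E[F_{es}F_{e't}]^2=2\,\E\Big(\sum_{l<L}x_l\,y_l\Big)^2,
\end{equation}
where $x_l=\mathring h^{l-1}(Y)\cdot\mathring h^{l-1}(Y')$, $y_l=\tr\big(\mathring\beta^l(Y')^T\mathring\beta^l(Y)\big)$, and $Y,Y'$ are now independent. Both $x_l$ and $y_l$ have zero mean given $Y'$. The $L^4$ Poincar\'e inequality in $Y$ gives $\E x_l^4\le CN^2$.

For $y_l$, each occurrence $\beta^l(Y)=B_1\eta^kB_2$ contributes to the gradient a vector of squared norm at most $C\sum_tM_{tt}^2$, where
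\[
M=B_2\,\mathring\beta^l(Y')^TB_1\approx B_2\,\beta^l(Y')^TB_1 .
\]
In the last product, the only adjacent gates are $\eta^L(Y)\eta^L(Y')$ and $\eta^l(Y')\eta^l(Y)$. By independence these products are centred, so they are gates themselves. Since $l<L$, at least one weight matrix occurs. Up to bounded diagonal factors at its ends, the product is therefore a chain times a flat deterministic matrix, and it is flat by Lemma \ref{lem:dec}(a). Hence
\[
\E y_l^4\le CN\sum_k\sum_t\E M_{tt}^4=o(N^2).
\]
By Cauchy--Schwarz, Eq.~\eqref{eq:scalar} is $o(N^2)$. The fluctuation has at most $N^2$ rows, so its expected trace norm is at most $N\cdot o(N)$. \qed

\begin{thebibliography}{99}
\bibitem{AF} G. W. Anderson and B. Farrell. Asymptotically liberating sequences of random unitary matrices. \emph{Advances in Mathematics}, 255, 2014.
\bibitem{Chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields}, 143, 2009.
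\bibitem{Daniely} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
\bibitem{D1} J. Donier. Capacity allocation analysis of neural networks: a tool for principled architecture design. arXiv:1902.04485, 2019.
\bibitem{D2} J. Donier. Capacity allocation through neural network layers. arXiv:1902.08572, 2019.
\bibitem{D3} J. Donier. Scaling up deep neural networks: a capacity allocation perspective. arXiv:1903.04455, 2019.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd edition. Wiley, 1971.
\bibitem{Gleason} A. M. Gleason. Measures on the closed subspaces of a Hilbert space. \emph{Journal of Mathematics and Mechanics}, 6, 1957.
\bibitem{Goldt} S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. M\'ezard and L. Zdeborov\'a. The Gaussian equivalence of generative models for learning with shallow neural networks. arXiv:2006.14709, 2020.
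\bibitem{Gorini} N. Gorini, C. Jones, D. Kunisky and L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.
\bibitem{Luo} W. Luo, Y. Li, R. Urtasun and R. Zemel. Understanding the effective receptive field in deep convolutional neural networks. \emph{NeurIPS}, 2016.
\bibitem{MG} J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. \emph{ICML}, 2015.
\bibitem{Montavon} G. Montavon, S. Lapuschkin, A. Binder, W. Samek and K.-R. M\"uller. Explaining nonlinear classification decisions with deep Taylor decomposition. \emph{Pattern Recognition}, 65, 2017.
\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{Owen} A. B. Owen. Sobol' indices and Shapley value. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 2, 2014.
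\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.
\bibitem{Schoenholz} S. S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. \emph{ICLR}, 2017.
\bibitem{Schroder} D. Schr\"oder, D. Dmitriev, H. Cui and B. Loureiro. Asymptotics of learning with deep structured (random) features. arXiv:2402.13999, 2024.
\bibitem{Yang} G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
\end{thebibliography}

\end{document}
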